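\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\BS}{\mathrm{BS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Unused Storage Capacity and Optimal Order-Up-To Levels for Periodic-Review Inventory Systems with Setup Costs and Bounded Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how much of a warehouse an optimal policy can leave empty when a larger warehouse would reduce costs. The setting is the infinite-horizon discounted inventory model with setup costs, backorders, convex holding/backorder costs, and i.i.d.\ demands bounded by $\bar d$, for the positive discount factors at which $(s,S)$ policies are optimal. There is an absolute constant $C$, independent of the costs, the discount factor, and the demand distribution, such that an optimal policy leaving $C\bar d$ units of space unused remains optimal when the storage constraint is removed. Moreover, an order-up-to level that is best within distance $C\bar d$ is globally best, under discounted or average costs. Examples show that the order $\bar d$ cannot be improved, that $C>1$, that moments of the demand cannot replace $\bar d$ in the discounted problem, and that no such bound holds for finite horizons.
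\end{abstract}

\section{Introduction}

The optimality of $(s,S)$ policies for periodic-review systems with setup costs goes back to Scarf~\cite{scarf} and Iglehart~\cite{iglehart}. Feinberg and Liang~\cite{FL} described optimal policies for all discount factors, and Feinberg and Kraemer~\cite{FK} extended this description to systems with a storage capacity $\bar x$. Thus $(s,S)$ policies are optimal both with and without the storage constraint. These theorems do not say how the two policies are related.

This paper studies that relation. In a convex problem an inactive constraint can be dropped, which suggests that the constrained order-up-to level is the unconstrained one truncated at $\bar x$. With setup costs this is false, because the cost of an $(s,S)$ policy may have several local minima; see Veinott and Wagner~\cite{VW} and Zheng and Federgruen~\cite{ZF}. An optimal policy may therefore never fill the warehouse even though more space would help. Unimodality is known under conditions on the demand, such as concavity of its renewal function; see Stidham~\cite{stidham} and Sahin~\cite{sahin}. For general demand, the search ranges for $S$ in~\cite{VW,ZF} grow with the setup cost.

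The size of the effect matters in two ways. For capacity planning, it determines whether observed empty space proves that expansion is worthless. For computation, it determines how far a local search must look before it can stop.

The main results show that, in the infinite horizon, the effect is confined to the scale of the largest one-period demand $\bar d$, however long the order cycle is. Theorem~\ref{thm:storage} proves that truncation gives the optimal order-up-to level within $C\bar d$, for an absolute constant $C$. Theorem~\ref{thm:local} proves that local optimality within distance $C\bar d$ implies global optimality. To our knowledge, these are the first results of this kind that are uniform over all convex costs and all bounded demands. Theorem~\ref{thm:sharp} gives a lower bound of the same order and rules out two natural extensions. The proofs rest on Theorem~\ref{thm:renewal}, a one-sided renewal theorem whose error term does not depend on the distribution. We do not determine the best $C$: it is at least $21/20$, and the value produced by our proof is very large.

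Section~\ref{sec:model} describes the models and states the results. Section~\ref{sec:proofs} derives the inventory theorems from the renewal theorem and presents the examples. Section~\ref{sec:renewal} proves the renewal theorem.

\section{Model Description and Main Results}\label{sec:model}

We use the models with backorders and unbounded orders from~\cite{FK}. Write $a\land b=\min\{a,b\}$ and $a\lor b=\max\{a,b\}$. The data are:
\begin{enumerate}
\item a setup cost $K>0$ and a unit cost $\bar c>0$;
\item a convex function $h:\RR\to[0,\infty)$ with $h(x)\to\infty$ as $|x|\to\infty$;
\item i.i.d.\ demands $D,D_1,D_2,\dots$ with $0\le D\le\bar d<\infty$ and $P(D>0)>0$;
\item a discount factor $\alpha\in(0,1)$ and a storage capacity $\bar x>0$.
\end{enumerate}
An order $a\ge0$ placed at the inventory level $x$ costs $K\one_{\{a>0\}}+\bar ca+\EE h(x+a-D)$ and leads to the level $x+a-D$. In the model (U) the state space is $\XX=\RR$. In the model (BS) it is $\XX=(-\infty,\bar x]$, and $x+a\le\bar x$ is required. Let $v_\alpha$ be the minimal infinite-horizon expected discounted cost, and let
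\[
G_\alpha(x)=\bar cx+\EE h(x-D)+\alpha\EE v_\alpha(x-D),\qquad x\in\XX.
\]
The superscripts $\UU$ and $\BS$ distinguish the models.

Let $\alpha^\star=1+\lim_{x\to-\infty}h(x)/(\bar cx)$. For $\alpha\le\alpha^\star$ it is optimal never to order, so we assume that $\alpha>\alpha^\star$. We use the following facts from~\cite[Theorems 2.2 and 2.5, Lemma 4.3]{FK}. In each model, $G_\alpha$ is finite and continuous, with compact sublevel sets. Let $S$ be any minimizer of $G_\alpha$, called an \emph{optimal order-up-to level}, and let
\[
s=\min\{x\in\XX:G_\alpha(x)\le K+G_\alpha(S)\}
\]
be the \emph{reorder level}. Then it is optimal to order up to $S$ when $x<s$ and not to order otherwise.

\begin{definition}
The capacity $\bar x$ is \emph{costly} if $v^{\BS}_\alpha(x)>v^{\UU}_\alpha(x)$ for some $x\le\bar x$.
\end{definition}

The first theorem bounds from below the use that is made of a costly capacity.

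\begin{theorem}\label{thm:storage}
There is an absolute constant $C$ such that the following statements hold for all data as above and all optimal order-up-to levels $S^{\BS}$ and $S^{\UU}$.
\begin{enumerate}
\item If $S^{\BS}\le\bar x-C\bar d$, then the capacity is not costly, and the $(s^{\BS},S^{\BS})$ policy is optimal for the model (U).
\item $|S^{\BS}-(S^{\UU}\land\bar x)|\le C\bar d$.
\end{enumerate}
\end{theorem}

The next theorem concerns the classical renewal formula for the cost of an $(s,S)$ policy~\cite{VW}. Let $\mathbf S_k=D_1+\dots+D_k$ and $\mathbf S_0=0$. Define
\begin{equation}\label{eq:L}
R_\alpha(\cdot)=\sum_{k\ge0}\alpha^kP(\mathbf S_k\in\cdot),\qquad
L(x)=(1-\alpha)\bar cx+\alpha\bar c\,\EE D+\EE h(x-D).
\end{equation}
The function $L$ is convex, and $\alpha>\alpha^\star$ means that $L(x)\to\infty$ as $|x|\to\infty$. Set
\[
c_\alpha(s,S)=\frac{K+\int_{[0,S-s]}L(S-u)\,R_\alpha(du)}{R_\alpha([0,S-s])},\qquad
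c_\alpha(S)=\inf_{s\le S}c_\alpha(s,S).
\]
From a state $x<s$, the $(s,S)$ policy has discounted cost $c_\alpha(s,S)/(1-\alpha)-\bar cx$. Its average cost per period is $c_1(s,S)$.

\begin{theorem}\label{thm:local}
Let $\alpha\in(0,1]$, let $K$ and $D$ be as above, and let $L:\RR\to\RR$ be any convex function with $L(x)\to\infty$ as $|x|\to\infty$. With the same constant $C$, if $S$ minimizes $c_\alpha$ on $[S-C\bar d,S+C\bar d]$, then $S$ minimizes $c_\alpha$ on $\RR$.
\end{theorem}

The following theorem shows how little room there is to strengthen Theorem~\ref{thm:storage}.

\begin{theorem}\label{thm:sharp}
Each of the following occurs with a cost of the form $h(x)=\eta_1(x\lor0)-\eta_2(x\land0)$, where $\eta_1,\eta_2>0$.
\begin{enumerate}
\item For all $\alpha,\zeta\in(0,1)$ and $n=1,2,\dots$, there is a problem with $D\equiv1$, costly capacity $\bar x=n+1-\zeta$, and $S^{\BS}=n$.
\item For each $\zeta\in(0,1)$, there is a problem with $\bar d=20$, costly capacity, and $\bar x-S^{\BS}=21-\zeta$. Hence $C\ge21/20$.
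\item For each $\alpha\in(0,1)$, there is a sequence of problems with costly capacities in which every moment of $D$ tends to $1$, while $\bar x\to\infty$ and $S^{\BS}/\bar x\to0$.
\item For each $n=1,2,\dots$ and $\zeta>0$, there is a discounted problem with horizon $2n$, $D\equiv1$, and $\bar x=2n-1$ whose optimal first-period order-up-to levels are within $\zeta$ of $n$ in the model (BS) and within $\zeta$ of $2n$ in the model (U).
\end{enumerate}
\end{theorem}

Finally, we state the renewal estimate. Convergence rates in Blackwell's theorem, such as those of Stone~\cite{stone}, depend on the distribution, and convergence can be arbitrarily slow near a lattice distribution. A uniform rate becomes possible if one asks only for a lower bound on some short interval with a prescribed left endpoint.

\begin{theorem}\label{thm:renewal}
There is an absolute constant $C_0>0$ with the following property. Let $0\le D\le1$ and $\mu=\EE D>0$. Let $r\ge0$, let $\xi\le-r$ be a random variable independent of the demands, and let $\Pi(\cdot)=\mu\sum_{k\ge0}P(\xi+\mathbf S_k\in\cdot)$. Then, with the convention $C_0/0=\infty$,
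\[
\sup_{0<a\le2}\frac{\Pi((0,a])}{a}\ \ge\ \frac12\lor\Big(1-\frac{C_0}{r}\Big).
\]
\end{theorem}

\begin{remark}
The rate $1/r$ is optimal. Let $\xi=-n$, and let $D$ equal $1$ with probability $q=1-1/n$ and $1/2$ otherwise. Then $\Pi(\{j/2\})=(1-(-q)^{2n+j+1})/2$, so $\Pi((0,j/2])\le j/2-q^{2n+2}/(4n)$ for $j\ge1$. The supremum is therefore at most $1-q^{2n+2}/(8n)$, and $q^{2n+2}\to e^{-2}$.
\end{remark}

\section{Proofs of Theorems~\ref{thm:storage},~\ref{thm:local}, and Examples}\label{sec:proofs}

In this section we take Theorem~\ref{thm:renewal} for granted and set $C=4C_0+9$. Let $\alpha$ and $L$ be as in Theorem~\ref{thm:local}, let $m$ be the smallest minimizer of $L$, and define
\[
\Phi_s(y)=\int\big[L(s)-L((y-u)\lor s)\big]\,R_\alpha(du),\qquad s,y\in\RR.
\]
This function is locally Lipschitz in $(s,y)$ and vanishes for $y\le s$. Comparing the integrands, and using $R_\alpha(\{0\})\ge1$, we obtain
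\begin{equation}\label{eq:mono}
\Phi_s(y)>\Phi_{s'}(y)\qquad\text{if } s<s'<m\text{ and }y\ge s'.
\end{equation}

The following proposition traps the maximizers of $\Phi_s$ in an interval of length $C\bar d$. For $\alpha=1$, its first statement is essentially the upper bound on $S$ in~\cite{ZF}. The second statement is the new one.

\begin{proposition}\label{prop:trap}
For each $s<m$ there is a number $z>m$ such that the following hold.
\begin{enumerate}
\item If $\Phi_s(y)\ge\Phi_s(y-a)$ for all $a\in[0,\bar d]$, then $y\le z$.
\item If $y\ge s$ and $\Phi_s(y)\ge\Phi_s(y+a)$ for all $a\in[0,2\bar d]$, then $y\ge z-C\bar d$.
\item The function $\Phi_s$ has global maximizers, and all of them lie in $[z-C\bar d,z]$. If $y\ge s$ maximizes $\Phi_s$ on $[y-C\bar d,y+C\bar d]$, then $y$ is a global maximizer.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose the unit of inventory so that $\bar d=1$. Let $\gamma\ge0$ solve $\alpha\EE e^{\gamma D}=1$, and let $\tilde D$ have the distribution $\alpha e^{\gamma u}P(D\in du)$ and mean $\tilde\mu$. The undiscounted renewal measure of $\tilde D$ is $\tilde R(du)=e^{\gamma u}R_\alpha(du)$. With $L'$ denoting the right derivative, put
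\[
p(x)=-e^{\gamma x}L'(x)\one_{[s,m)}(x),\quad b(x)=e^{\gamma x}L'(x)\one_{[m,\infty)}(x),\quad
A=\int p(x)\,dx,\quad B(t)=\int_{-\infty}^tb(x)\,dx.
\]
Then $A>0$ and $b$ is nondecreasing. Thus $B$ is convex, $B(m)=0$, and $B(t)\to\infty$ as $t\to\infty$. Let $z$ be the unique solution of $B(z)=A$. Almost everywhere $\Phi_s'=\varphi_+-\varphi_-$, where
\[
\varphi_+(x)=e^{-\gamma x}(p*\tilde R)(x),\qquad \varphi_-(x)=e^{-\gamma x}(b*\tilde R)(x).
\]
Since $\varphi_-=(L'\one_{[m,\infty)})*R_\alpha$, the function $\varphi_-$ is nondecreasing.

For Statement 1 we may assume that $y\ge m$. The convolution of $\tilde R$ with $u\mapsto P(\tilde D>u)\one_{\{u\ge0\}}$ equals $\one_{[0,\infty)}$. Hence, with $k(u)=e^{-\gamma u}P(\tilde D>u)$,
\[
e^{-\gamma y}(A-B(y))=\int_0^1k(u)\Phi_s'(y-u)\,du=\int_{(0,1]}\big[\Phi_s(y)-\Phi_s(y-a)\big]\,(-dk(a))\ge0,
\]
because $k$ is nonincreasing and $k(1)=0$. Therefore $y\le z$.

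In Statement 2 we have $r:=y-m\ge0$, because $\Phi_s$ strictly increases on $[s,m]$. Wald's identity gives $\tilde\mu\tilde R([0,a])\le a+1$, so
\[
\tilde\mu\,(b*\tilde R)(t)=\int_{(-\infty,t]}\tilde\mu\tilde R([0,t-x])\,db(x)\le\int_{(-\infty,t]}(t+1-x)\,db(x)\le B(t+1).
\]
For $0<a\le2$, the hypothesis implies that $\int_y^{y+a}\varphi_+\le\int_y^{y+a}\varphi_-\le a\varphi_-(y+2)$. Consequently,
\[
\frac{\tilde\mu}{A}\int_y^{y+a}(p*\tilde R)(x)\,dx\le\frac{a\tilde\mu}{A}\,e^{\gamma(y+2)}\varphi_-(y+2)\le a\,\frac{B(y+3)}{A}.
\]
The left side is $\Pi((0,a])$ for the demand $\tilde D$ and a starting point $\xi\le-r$ with density $p(y+\cdot)/A$. By Theorem~\ref{thm:renewal}, $B(y+3)/A\ge\frac12\lor(1-C_0/r)$. Using the first bound for $r\le2C_0+3$ and the second otherwise, we get
\[
A\le\Big(1+\frac{4C_0+6}{r+3}\Big)B(y+3)=\frac{r+C}{r+3}\,B(m+r+3)\le B(m+r+C).
\]
The last inequality holds because $B$ is convex and $B(m)=0$. Thus $z\le y+C$.

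For each $t\ge z$, Statement 1 shows that the maximizers of $\Phi_s$ on $(-\infty,t]$ do not exceed $z$. So global maximizers exist. The maximum is positive, so they exceed $s$, and they lie in $[z-C,z]$ by Statement 2. A point $y$ as in Statement 3 also lies in $[z-C,z]$ by Statements 1 and 2. Hence $[y-C,y+C]$ contains a global maximizer.
\end{proof}

The next lemma expresses the solutions of both models in terms of $\Phi_s$, with $L$ given by~\eqref{eq:L}.

\begin{lemma}\label{lem:rep}
In each of the models (U, BS), the reorder level is the unique $s<m$ with $\max_{\XX}\Phi_s=K$, and the optimal order-up-to levels are the maximizers of $\Phi_s$ on $\XX$. For $s=s^{\BS}$, the following hold.
\begin{enumerate}
\item If $\max_\RR\Phi_s=K$, then $s^{\UU}=s$ and the capacity is not costly.
\item If $\max_\RR\Phi_s>K$, then the capacity is costly and every $S^{\UU}$ exceeds $\bar x$.
\end{enumerate}
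\end{lemma}

\begin{proof}
Let $s$ be the reorder level and $V(x)=v_\alpha(x)+\bar cx$. Since the $(s,S)$ policy is optimal and $G_\alpha(s)=K+G_\alpha(S)$, we have $V(x)=G_\alpha(x\lor s)$. Also $G_\alpha(x)=L(x)+\alpha\EE V(x-D)$, which gives $G_\alpha(s)=L(s)/(1-\alpha)$. The function $f=G_\alpha(s)-V$ is bounded on each $(-\infty,x]\subset\XX$ and satisfies
\[
f(x)=L(s)-L(x\lor s)+\alpha\EE f(x-D).
\]
Iterating yields $f=\Phi_s$, that is,
\begin{equation}\label{eq:value}
v_\alpha(x)+\bar cx=L(s)/(1-\alpha)-\Phi_s(x),\qquad x\in\XX.
\end{equation}
Thus $\max_\XX\Phi_s=K$, with the maximum attained exactly at the minimizers of $G_\alpha$. Since $K>0$, we must have $s<m$. Uniqueness follows from~\eqref{eq:mono}.

Statement 1 follows from uniqueness and~\eqref{eq:value}. In Statement 2, inequality~\eqref{eq:mono} gives $s<s^{\UU}<m$. Hence $L(s^{\UU})<L(s)$, and $v^{\UU}_\alpha(s)<v^{\BS}_\alpha(s)$ by~\eqref{eq:value}. It also gives $\Phi_{s^{\UU}}<K$ on $(-\infty,\bar x]$, so $S^{\UU}>\bar x$.
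\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:storage}]
Let $s=s^{\BS}$. If $S^{\BS}\le\bar x-C\bar d$, then Proposition~\ref{prop:trap} shows that $S^{\BS}$ is a global maximizer of $\Phi_s$. Statement 1 now follows from Lemma~\ref{lem:rep}.

If the capacity is costly, then $\bar x-C\bar d<S^{\BS}\le\bar x<S^{\UU}$. If it is not, then $S^{\BS}$ and $S^{\UU}$ are both global maximizers of $\Phi_s$, and
\[
|S^{\BS}-(S^{\UU}\land\bar x)|\le|S^{\BS}-S^{\UU}|\le C\bar d.
\]
Statement 2 holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $g>\min L$, let $s(g)<m$ solve $L(s(g))=g$. We claim that
\begin{equation}\label{eq:level}
c_\alpha(y)<g\quad\Longleftrightarrow\quad\Phi_{s(g)}(y)>K.
\end{equation}
Indeed, $c_\alpha(s,y)<g$ means that $\int_{[0,y-s]}(g-L(y-u))R_\alpha(du)>K$, and for $s=s(g)$ this integral equals $\Phi_{s(g)}(y)$. If the inequality holds for some $s$, then $L(x)<g$ for some $x\in[s,y]$. Since $L\le g$ on $[s(g),x]$ and $L>g$ to the left of $s(g)$, replacing $s$ with $s(g)$ does not decrease the integral. This proves~\eqref{eq:level}.

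Now let $g=c_\alpha(S)\ge\min L$. For each $g'>g$,
\[
K<\Phi_{s(g')}(S)\le(g'-\min L)\,R_\alpha([0,S-s(g')]).
\]
Letting $g'\downarrow g$ shows first that $g>\min L$, and then that $\Phi_{s(g)}(S)\ge K$. By~\eqref{eq:level}, $\Phi_{s(g)}\le K$ on $[S-C\bar d,S+C\bar d]$. Proposition~\ref{prop:trap} extends this inequality to $\RR$, and~\eqref{eq:level} gives $c_\alpha\ge g$ on $\RR$.
\end{proof}

The following examples prove Theorem~\ref{thm:sharp}. In the first two we choose $s<m$ and $\bar x$, and then define $K=\max_{y\le\bar x}\Phi_s(y)$. By Lemma~\ref{lem:rep}, this makes $s=s^{\BS}$.

\begin{example}[Statements 1 and 2]
Let $D$ take positive integer values, the largest being $\bar d$. Given $\eta>0$ and $\zeta\in(0,1)$, choose the costs so that
\[
(1-\alpha)\bar c=\eta_1=\eta/2,\qquad(\eta_1+\eta_2)P(D=\bar d)=\eta+1/\zeta.
\]
Then $L'=-1/\zeta$ on $(\bar d-1,\bar d)$ and $L'=\eta$ on $(\bar d,\infty)$. Take $s=\bar d-\zeta$, and write $\rho_k=R_\alpha([0,k])$. For $k=0,1,\dots$,
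\[
\Phi_s(\bar d+k)=W_k:=\rho_k-\eta\sum_{0\le i<k}\rho_i.
\]
The function $\Phi_s$ increases on $[s,\bar d]$. On $[\bar d+k,\bar d+k+1]$ it decreases up to the point $\bar d+k+1-\zeta$ and is linear afterward. Let $\bar x=\bar d+n-\zeta$. If $W_j$ is the unique largest of $W_0,\dots,W_{n-1}$ and $W_n>W_j$, then $S^{\BS}=\bar d+j$ and the capacity is costly.

For $D\equiv1$ and small $\eta$, we have $W_0<\dots<W_n$. This proves Statement 1.

For Statement 2, let $D$ equal $1$ or $20$ with equal probabilities, and let $\eta=0.0411$ and $n=24$. At $\alpha=1$,
\[
R_1(\{k\})=2^{-k}+(k-19)2^{19-k}\one_{\{k\ge20\}},\qquad0\le k\le24.
\]
The increments $W_k-W_{k-1}$ are positive for $k\le3$, negative for $4\le k\le19$, and positive for $20\le k\le24$. With errors below $10^{-5}$,
\[
W_{23}-W_3\approx1.75-42.625\eta<-0.001,\qquad W_{24}-W_3\approx1.90625-46.25\eta>0.005.
\]
These signs persist for $\alpha<1$ close to $1$. Hence $S^{\BS}=23$, and the capacity $44-\zeta$ is costly.
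\end{example}

\begin{example}[Statement 3]
Fix $\alpha$, let $\bar d$ be a large integer, and let $D$ equal $\bar d$ with probability $q=e^{-\sqrt{\bar d}}$ and $1$ otherwise. As $\bar d\to\infty$, every moment of $D$ tends to $1$. Put
\[
\eta=\frac{\alpha(1-\alpha)q}{2\bar d},\qquad\bar c=\frac{\eta}{1-\alpha},\qquad\eta_2=1+\eta,\qquad\eta_1=\frac{q\eta_2}{1-q}.
\]
Then $L'=-1$ on $(-\infty,1)$ and $L'=\eta$ on $(1,\bar d)$. Take $s=-1$ and $\bar x=\bar d-1$. For $y\in(k,k+1)$ and $1\le k\le\bar d-1$,
\[
\Phi_s'(y)=R_\alpha(\{k,k+1\})-\eta R_\alpha([0,k-1]).
\]
For $k\le\bar d-2$ this is at most $2\alpha^k-\eta$. Hence $1\le S^{\BS}=O(\log(1/\eta))=O(\sqrt{\bar d})$. For $k=\bar d-1$ the first term is at least $\alpha q$, and the subtracted term never exceeds $\eta/(1-\alpha)$. Therefore
\[
\Phi_s(\bar d)-\Phi_s(S^{\BS})\ge\alpha q-\bar d\eta/(1-\alpha)>0,
\]
and the capacity is costly.
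\end{example}

\begin{example}[Statement 4]
Let $D\equiv1$, $\bar c=\eta_1=1$, $K=2n^2$, and $\bar x=2n-1$. An optimal first-period order-up-to level is the initial stock of a cheapest $2n$-period plan in which that stock is charged the unit cost but no setup cost. Let $\alpha\uparrow1$ and $\eta_2\to\infty$. Cheapest plans remain bounded. By lower semicontinuity, each of their limit points is a cheapest plan for the undiscounted problem with backorders forbidden.

In that problem at least $2n$ units must be bought. Without the storage constraint, the initial stock $2n$ has holding cost $n(2n-1)<K$, so it is uniquely optimal. With the constraint, at least one later order is needed. A single later order, placed after $j$ periods, gives holding cost at least $\binom j2+\binom{2n-j}2$. The minimal holding cost $n(n-1)$ is attained only when $j=n$ and the initial stock is $n$. Since $n(n-1)<K$, plans with more orders cost more. Thus the two levels converge to $2n$ and $n$, respectively.
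\end{example}

\section{Proof of Theorem~\ref{thm:renewal}}\label{sec:renewal}

The walk crosses zero exactly once, and this determines the average of $\Pi((-D,0])$. We transfer this information to the right of zero by estimating a second difference, one dyadic scale at a time. At each scale, either a Fourier bound suffices or the demand is concentrated near a few points. Alternatives of this type underlie the uniform limit theorems of Arak and Zaitsev~\cite{AZ}, and the averaging over frequencies in Lemma~\ref{lem:structure} is in the style of Esseen~\cite{esseen} and Hal\'asz~\cite{halasz}. No results of those works are assumed. Throughout this section, $\lesssim$ means inequality up to an absolute constant factor.

Restarting the walk when it first enters $[-r-1,\infty)$ does not change $\Pi$ on $(0,\infty)$. So we assume that $\xi\in[-r-1,-r]$. Let $\nu(du)=\mu^{-1}P(D\in du)$ on $(0,1]$, so that $\int u\,\nu(du)=1$. Let $X_t$ be a compound Poisson process with jump measure $\nu$, independent of $\xi$, and let $Y_t=\xi+X_t$. Then
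\[
\Pi(\cdot)=\int_0^\infty P(Y_t\in\cdot)\,dt,\qquad\EE X_t=t,\qquad\operatorname{Var}X_t\le t.
\]
Let $\tau_a=\inf\{t:Y_t>a\}$. By Wald's identity, $\Pi$ gives mass at most $2$ to every interval of length $1$, and $\Pi((0,2])=\EE(Y_{\tau_2}-Y_{\tau_0})\ge1$. Thus the supremum $M$ in the theorem is at least $1/2$. It remains to prove that $1-M\lesssim1/r$. We may assume that $r\ge2$ and $M\le1$, so that
\begin{equation}\label{eq:regular}
\Pi((0,a])\le Ma\le a,\qquad0<a\le2.
\end{equation}

Fix a smooth $w:\RR\to[0,1]$, supported in $[1/4,3]$ and equal to $1$ on $[1/2,2]$. Define the finite measure $\Pi_0(\cdot)=\int w(t/r)P(Y_t\in\cdot)\,dt\le\Pi$. The density of $\tau_0$ at $t$ is $\int P(-u<Y_t\le0)\,\nu(du)$. Chebyshev's inequality for $X_{r/2}$ and $X_{2r}$ therefore gives
\begin{equation}\label{eq:cross}
\int\Pi_0((-u,0])\,\nu(du)=\EE w(\tau_0/r)\ge1-10/r.
\end{equation}

Next fix a smooth nonincreasing $\theta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\delta\in\{1/2,1/4,\dots\}$, the function $\chi_\delta(x)=\theta(x/\delta)-\theta(2x/\delta)$ takes values in $[0,1]$ and is supported in $[\delta/2,2\delta]$. Set
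\[
H(u)=\Pi_0((-\infty,u]),\qquad\Theta(u)=\int\theta(2(x-u))\,\Pi_0(dx),\qquad\phi_\delta(u)=\int\chi_\delta(x-u)\,\Pi_0(dx).
\]
Telescoping gives $H=\Theta-\sum_\delta\phi_\delta$. We write $\Delta_uf=f(u)+f(-u)-2f(0)$ and
\[
\Psi(\omega)=\int(1-e^{i\omega u})\,\nu(du),\qquad\psi=\operatorname{Re}\Psi\ge0.
\]

\begin{lemma}\label{lem:fourier}
For all real $\omega,\omega'$, all intervals $I$ of length $1$, and all $\delta$,
\begin{gather}
|\Psi(\omega-\omega')|\le2|\Psi(\omega)|+2|\Psi(\omega')|,\label{eq:sub}\\
\int_I(1+r|\Psi(\omega)|)^{-2}\,d\omega\le8/r,\label{eq:unit}\\
\Big|\int\Delta_u\phi_\delta\,\nu(du)\Big|\lesssim\int_0^\infty\frac{\delta}{(1+\delta\omega)^2}\,(1+r|\Psi(\omega)|)^{-3}\,d\omega,\label{eq:scale}\\
\Big|\int\Delta_u\Theta\,\nu(du)\Big|\lesssim1/r.\label{eq:top}
\end{gather}
\end{lemma}

\begin{proof}
For $|z|=|z'|=1$, we have $1-zz'=(1-z)+(1-z')-(1-z)(1-z')$ and $|1-z||1-z'|\le\operatorname{Re}(1-z)+\operatorname{Re}(1-z')$. Integrating with $z=e^{i\omega u}$ and $z'=e^{-i\omega'u}$ proves~\eqref{eq:sub}.

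For $|\omega|\le1$, we have $|\Psi(\omega)|\ge\int\sin(|\omega|u)\,\nu(du)\ge|\omega|/2$. By~\eqref{eq:sub}, the set $\{\omega\in I:|\Psi(\omega)|\le t\}$ thus has diameter at most $8t$. This implies~\eqref{eq:unit}.

Four integrations by parts give
\[
|\widehat\Pi_0(\omega)|\le\Big|\int w(t/r)e^{-t\Psi(\omega)}dt\Big|\lesssim r(1+r|\Psi(\omega)|)^{-4}.
\]
The second difference, integrated against $\nu$, has Fourier multiplier $-2\psi$, and $|\widehat\chi_\delta(\omega)|\lesssim\delta(1+\delta|\omega|)^{-2}$. Fourier inversion yields~\eqref{eq:scale}. Since $\theta'$ is smooth and compactly supported, the same argument bounds the left side of~\eqref{eq:top} by a constant times
\[
\int_0^\infty\frac{r\psi(\omega)}{\omega(1+\omega)^2}\,(1+r|\Psi(\omega)|)^{-4}\,d\omega.
\]
The integral over $[1,\infty)$ is $\lesssim1/r$ by~\eqref{eq:unit}. On $[0,1]$ we have $\psi\le\omega^2$, so the remaining integral is at most $\int_0^1r\omega(1+r\omega/2)^{-4}d\omega\lesssim1/r$.
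\end{proof}

Lemma~\ref{lem:fourier} bounds the contribution of each scale by a constant times $1/r$, which is not summable over the scales. The next lemma shows that this bound can be improved unless $\nu$ is nearly supported on a few points.

\begin{lemma}\label{lem:structure}
Let $\Lambda=\delta^{-1/12}$. At least one of the following statements holds.
\begin{enumerate}
\item $|\int\Delta_u\phi_\delta\,\nu(du)|\lesssim1/(r\Lambda)$.
\item There are a partition of $(0,1]$ into at most $3\Lambda^2$ intervals $I_j$ and numbers $c_j$ such that
\begin{equation}\label{eq:clusters}
\sum_j\int_{I_j}\Big(1\land\frac{(u-c_j)^2}{\delta^2}\Big)\,\nu(du)\lesssim\frac{\Lambda^5}{r}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\Lambda/\delta$, and note that $T\ge2\lor\Lambda^2$. For an integer $k\in[0,T)$, call $[k,k+1]$ \emph{resonant} if it contains a point at which $r|\Psi|\le\Lambda$.

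\emph{Case 1: at most $4T/\Lambda^2$ intervals are resonant.} By~\eqref{eq:unit}, they contribute $\lesssim(T/\Lambda^2)\delta/r=1/(r\Lambda)$ to the right side of~\eqref{eq:scale}. On the other intervals with $k<T$, we have $(1+r|\Psi|)^{-1}\le1/\Lambda$, so their total contribution is also $\lesssim1/(r\Lambda)$. The intervals with $k\ge T$ contribute $\lesssim1/(r\delta T)=1/(r\Lambda)$. Statement 1 follows.

\emph{Case 2: more than $4T/\Lambda^2$ intervals are resonant.} Keeping those of one parity, we find a set $\Omega\subset[0,T+1]$ of more than $2T/\Lambda^2$ points, at mutual distances at least $1$, on which $r|\Psi|\le\Lambda$. Two of these points differ by some $\omega_0\in[1,2\Lambda^2]$, and $\psi(\omega_0)\le4\Lambda/r$ by~\eqref{eq:sub}.

Divide $(0,1]$ into $\lceil\omega_0\rceil\le3\Lambda^2$ equal intervals $I_j$. Intervals of measure zero may be ignored. Let $V_j,V_j'$ be independent with distribution $\nu(\cdot\cap I_j)/\nu(I_j)$, and define
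\[
\sigma(\cdot)=\sum_j\nu(I_j)P(V_j-V_j'\in\cdot),\qquad\psi_\sigma(\omega)=\int(1-\cos\omega u)\,\sigma(du).
\]
The inequality $1-|z|^2\le2\operatorname{Re}(1-z)$, applied to $z=\EE e^{i\omega V_j}$, gives $\psi_\sigma\le2\psi$. Since $\sigma$ is supported in $[-1/\omega_0,1/\omega_0]$, we have $\psi_\sigma(t)\le\psi_\sigma(\omega_0)\le8\Lambda/r$ for $t\in[0,1]$. Also $\psi_\sigma(\omega+t)\le2\psi_\sigma(\omega)+2\psi_\sigma(t)$. Hence $\psi_\sigma\le20\Lambda/r$ on the set $W=\Omega+[0,1)\subset[0,2T]$, whose Lebesgue measure satisfies $|W|\ge2T/\Lambda^2$.

For $u\ne0$ and $\varepsilon\in(0,1]$, the set of $\omega\in[0,2T]$ with $\operatorname{dist}(\omega u,2\pi\ZZ)\le\varepsilon$ has measure at most
\[
\Big(\frac{T|u|}{\pi}+2\Big)\frac{2\varepsilon}{|u|}\le\frac{5\varepsilon T}{1\land T|u|}.
\]
For $\varepsilon=(1\land T|u|)/(5\Lambda^2)$, this is at most $|W|/2$. Since $T\ge1/\delta$, it follows that
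\[
1\land\frac{u^2}{\delta^2}\lesssim\frac{\Lambda^4}{|W|}\int_W(1-\cos\omega u)\,d\omega.
\]
Integrating against $\sigma$ gives $\int(1\land u^2/\delta^2)\,\sigma(du)\lesssim\Lambda^5/r$. Fixing a suitable value $c_j$ of each $V_j'$ proves~\eqref{eq:clusters}.
\end{proof}

Under the second alternative we use~\eqref{eq:regular}, which says that there is little mass just to the right of zero. The price is a small exceptional set of jump sizes.

\begin{lemma}\label{lem:gain}
For each $\delta$ there is a Borel set $E_\delta\subset(0,1]$ such that
\[
\delta\,\nu(E_\delta)\lesssim\frac{\delta^{1/12}}r,\qquad
\int\big[\Delta_u\phi_\delta-\phi_\delta(u)\one_{E_\delta}(u)\big]\,\nu(du)\lesssim\frac{\delta^{1/12}}r.
\]
\end{lemma}

\begin{proof}
Under the first alternative of Lemma~\ref{lem:structure}, take $E_\delta=\emptyset$. Under the second, call $B_j=I_j\cap[c_j-\delta/8,c_j+\delta/8]$ a \emph{cluster} if $r\nu(B_j)\ge\Lambda$. Let $E_\delta$ be the complement in $(0,1]$ of the union of the clusters. By~\eqref{eq:clusters} and the bound on the number of intervals, $\nu(E_\delta)\lesssim\Lambda^5/r$. This proves the first inequality.

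Let $X=X_{r/4}$. The measure $\Pi_0$ is the convolution of the distribution of $X$ with
\[
\Pi_1(\cdot)=\int_0^\infty w(t/r+1/4)P(Y_t\in\cdot)\,dt\le\Pi.
\]
Define
\[
f(u)=\int\chi_\delta(x-u)\,\Pi_1(dx),\qquad F=\Pi_1([\delta/4-X,\,9\delta/4-X]).
\]
Then $\phi_\delta(u)=\EE f(u-X)$ and $0\le f\le2$. Furthermore, $F\le2$, and $\EE F=\Pi_0([\delta/4,9\delta/4])\le9\delta/4$ by~\eqref{eq:regular}. Therefore
\begin{equation}\label{eq:F}
f(-X)\le F,\qquad\sup_{|u|\le\delta/4}|f''(u-X)|\lesssim\delta^{-2}F,\qquad\EE F^2\lesssim\delta.
\end{equation}

For a set $B$ with $\nu(B)>0$, let $J$ be the number of jumps up to time $r/4$ with sizes in $B$. It is Poisson with mean $\lambda=r\nu(B)/4$. Let $V,V'$ have distribution $\nu(\cdot\cap B)/\nu(B)$ and be independent of each other and of the process. Conditioning on $J$ gives the standard identities
\begin{equation}\label{eq:poisson}
\EE g(X+V')=\EE\Big[g(X)\frac J\lambda\Big],\qquad
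\EE\big[g(X)\one_{\{J\ge1\}}\big]=\EE\Big[g(X+V')\frac{\lambda}{J+1}\Big]
\end{equation}
for bounded Borel $g$.

On $E_\delta$ the integrand in the lemma is at most $\phi_\delta(-u)$. If $\nu(E_\delta)>0$, take $B=E_\delta$. By~\eqref{eq:F},~\eqref{eq:poisson}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exceptional}
\int_{E_\delta}\phi_\delta(-u)\,\nu(du)=\frac4r\,\EE[f(-X)J]\lesssim\frac{(\lambda+1)\sqrt\delta}{r}\lesssim\frac{\Lambda^5\sqrt\delta}{r}.
\end{equation}

Now let $B=B_j$ be a cluster, so that $\lambda\ge\Lambda/4\ge1/4$. By~\eqref{eq:poisson},
\[
\EE\phi_\delta(-V)=\EE\Big[f(-X)\frac J\lambda\Big],\qquad
\EE\phi_\delta(V)\le2e^{-\lambda}+\EE\Big[f(V-V'-X)\frac\lambda{J+1}\Big].
\]
The variable $V-V'$ is symmetric, bounded by $\delta/4$, and independent of $(X,J)$. We expand $f$ to second order at $-X$, where the linear term has mean zero, and use
\[
\frac J\lambda+\frac\lambda{J+1}-2\le Z:=\frac{(J+1-\lambda)^2}{\lambda(J+1)}.
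\]
In view of~\eqref{eq:F}, this gives
\[
\EE\Delta_V\phi_\delta\lesssim e^{-\lambda}+\EE[FZ]+\frac{\EE(V-c_j)^2}{\delta^2}\,\EE\Big[\frac{F\lambda}{J+1}\Big].
\]
For nonnegative $g$ on $\ZZ$,
\[
\EE\frac{g(J)}{(J+1)^2}\le2\,\EE\frac{g(J)}{(J+1)(J+2)}\le\frac{2}{\lambda^2}\,\EE g(J-2).
\]
Hence $\EE[\lambda^2/(J+1)^2]\le2$ and $\EE Z^2\le2\lambda^{-4}\EE(J-1-\lambda)^4\lesssim\lambda^{-2}$. Applying the Cauchy--Schwarz inequality and multiplying by $\nu(B_j)=4\lambda/r$, we obtain
\[
\int_{B_j}\Delta_u\phi_\delta\,\nu(du)\lesssim\frac{\lambda e^{-\lambda}+\sqrt\delta}{r}+\sqrt\delta\int_{B_j}\frac{(u-c_j)^2}{\delta^2}\,\nu(du).
\]
Here $\lambda e^{-\lambda}\lesssim\Lambda^{-3}$, and there are at most $3\Lambda^2$ clusters. By~\eqref{eq:clusters} and~\eqref{eq:exceptional}, the integral in the lemma is $\lesssim(\Lambda^{-1}+\Lambda^5\sqrt\delta)/r=2\delta^{1/12}/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}]
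We compensate for the exceptional sets by lengthening the corresponding jumps. Let $e(u)=2\max\{\delta:u\in E_\delta\}$, with $e(u)=0$ if there is no such $\delta$. Then $0\le e(u)\le1$, and Lemma~\ref{lem:gain} gives
\[
\int e(u)\,\nu(du)\le2\sum_\delta\delta\,\nu(E_\delta)\lesssim1/r.
\]
For each scale $\delta_0$, we have $\one_{(-\infty,0]}+\sum_{\delta\le\delta_0}\chi_\delta=\theta(\cdot/\delta_0)\le\one_{(-\infty,2\delta_0]}$. Hence
\[
H(u+e(u))\ge H(u)+\sum_\delta\phi_\delta(u)\one_{E_\delta}(u).
\]
Since $H=\Theta-\sum_\delta\phi_\delta$, it follows that
\[
\Pi_0((-u,0])-\Pi_0((0,u+e(u)])\le-\Delta_u\Theta+\sum_\delta\big[\Delta_u\phi_\delta-\phi_\delta(u)\one_{E_\delta}(u)\big].
\]
We integrate against $\nu$. The sum may be integrated term by term, because $\nu$ is finite, $\phi_\delta\ge0$, and $\sum_\delta\phi_\delta\le2$. By~\eqref{eq:top} and Lemma~\ref{lem:gain}, the integral of the right side is $\lesssim(1+\sum_\delta\delta^{1/12})/r\lesssim1/r$. Thus~\eqref{eq:cross} and~\eqref{eq:regular} yield absolute constants $C_1$ and $C_2$ such that
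\[
1-\frac{C_1}r\le\int\Pi_0((0,u+e(u)])\,\nu(du)\le M\int(u+e(u))\,\nu(du)\le M+\frac{C_2}r.
\]
The theorem follows with $C_0=2\lor(C_1+C_2)$.
\end{proof}

\end{document}
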